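# White noise minimizes the largest singular value of large dimensional lag-τ sample auto-correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_\tau$ be the lag-$\tau$ sample auto-correlation matrix of the errors in a factor model whose dimension $p$ grows in proportion to the sample size. For independent errors, the squared singular values of $R_\tau$ have a known limiting distribution $F$, and the largest tends to the right end point $b$ of its support. We ask whether dependence can lower this level, and which dependent errors have the same limits. We treat stationary linear processes with bounded spectral density and a mild memory condition. For every such process, a positive proportion of the squared singular values exceeds any level below $b$. The bound increases with three explicit measures of dependence, and the limiting distribution is $F$ if and only if all three tend to zero. In particular, convergence of the largest eigenvalue to $b$ forces the whole spectrum to converge to $F$. For Gaussian errors we give a companion upper bound, which shows that some processes far from white also attain $b$.

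## 1. Introduction

Suppose that we observe $p$-dimensional vectors
$$y_t=\mu+Bf_t+\epsilon_t,\qquad t=1,\dots,n,$$
driven by a few latent factors $f_t$ and a stationary error process $\epsilon_t$. The number of factors can be read from the large singular values of lagged sample matrices (Lam and Yao, 2012; Li, Wang and Yao, 2017), provided we know how large the errors alone can make them. With time indices taken modulo $n$, put
$$S_\tau=\frac1{n-1}\sum_{t=1}^n(\epsilon_t-\bar\epsilon)(\epsilon_{t+\tau}-\bar\epsilon)^\top,\qquad R_\tau=[\operatorname{diag}S_0]^{-1/2}S_\tau[\operatorname{diag}S_0]^{-1/2},\qquad R_\tau^*=R_\tau R_\tau^\top .$$
Fix $\tau\ge1$ and let $p/n\to y\in(0,\infty)$. Long, Li and Lin (2022) considered errors with independent standardized entries and bounded moments of order $4+\delta$. They proved that $R_\tau^*$ has a limiting spectral distribution (LSD) $F$, and that
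$$\lambda_{\max}(R_\tau^*)\to b=\tfrac18\big(-1+20y+8y^2+(1+8y)^{3/2}\big).$$

Because $R_\tau$ does not depend on the scales of the coordinates, different error processes can be compared directly. This raises a question. *Can dependence push the noise level below $b$, and which processes have the same limits as white noise?* The matrix $S_\tau$ is an indefinite quadratic form in the data, and the contributions of different frequencies can cancel. In fact, Section 2.4 gives a stationary Gaussian process whose level is strictly below $b$.

We show that this cannot happen for linear processes with bounded spectral density and memory $o(n)$, and we characterize those with LSD $F$. The answer depends on the correlation matrix at lag $0$, the correlation matrix at lag $\tau$, and the *average* auto-correlation of the coordinates at every nonzero lag.

Concerning the LSD, Jiang (2004) treated the sample correlation matrix, and Li, Pan and Yao (2015) found the law $F$ for auto-covariance matrices of white noise. For linear processes, Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) obtained limits under structural or convergence conditions on the coefficients. The work closest to ours is that of Bose and Hachem (2021). For complex Gaussian processes with bounded, equicontinuous spectral densities, they describe the singular values of the auto-covariance matrix by a matrix-valued fixed point equation. Equation (3.5) below is a limiting form of theirs.

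Concerning extreme eigenvalues, Wang and Yao (2016) proved convergence to $b$ for auto-covariance matrices of white noise, and Li, Lin, Liu, Xie and Zhao (2026) studied heavy-tailed correlation matrices at lag $0$. For dependent Gaussian entries, Bandeira, Boedihardjo and van Handel (2023) and Bandeira, Cipolloni, Schröder and van Handel (2024) reduce spectral edges to those of a free operator. These are given by variational formulas (Lehner, 1999; Parmaksiz and van Handel, 2025). Such results describe each model implicitly. We know of none that minimizes the edge of $R_\tau$ over models or identifies the models with LSD $F$.

Our results have analogues for regular graphs: the Alon–Boppana bound (Nilli, 1991), its positive-proportion form (Serre, 1997), and the rigidity theorem of Abért, Glasner and Virág (2016). The main new step is Proposition 3.3. It tests the fixed point equation against the correlation matrix of $(\epsilon_t,\epsilon_{t+\tau})$ with damped off-diagonal blocks. This choice was suggested by Hoory's (2005) use of degree weights for irregular graphs.

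Section 2 states the results, and Section 3 proves them.

## 2. Main results

### 2.1. Preliminary

We write $\operatorname{Tr}$ for the trace, $\operatorname{tr}$ for the trace divided by the dimension, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The empirical spectral distribution (ESD) of $A$ is $F^A$. The Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ of the white noise law satisfies
$$z^2y^2m^3+zy(y-1)m^2-zm-1=0. \tag{2.1}$$

Rescaling the coordinates does not change $R_\tau$, so we give them unit variance. Then $\Omega_h=E\,\epsilon_t\epsilon_{t+h}^\top$ is the population auto-correlation matrix at lag $h$. The process may change with $n$, while $\tau$, $M$ and $M_4$ are fixed.

- **Assumption (A).** $\epsilon_t=\sum_{h\in\mathbb Z}A_hw_{t-h}$, where the $A_h$ are real $p\times q$ matrices with $\sum_h\|A_h\|_F^2<\infty$ and $q$ is arbitrary. The entries of all the $w_t$ are independent, with mean $0$, variance $1$ and fourth moment at most $M_4$.
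- **Assumption (B).** $p/n\to y\in(0,\infty)$.
- **Assumption (C).** The spectral density $\mathbf f(\omega)=\sum_h\Omega_he^{-\mathrm ih\omega}$ satisfies $\|\mathbf f(\omega)\|\le M$ almost everywhere, and
$$\vartheta_n:=\frac1p\sum_h\min\{1,|h|/n\}\,\|\Omega_h\|_F^2\to0 .$$

Necessarily $M\ge1$, and Parseval's identity gives $p^{-1}\sum_h\|\Omega_h\|_F^2\le M$. Thus $\vartheta_n\to0$ only excludes dependence at lags of order $n$ or larger. The coefficients need not commute, and $\mathbf f$ may be singular or discontinuous.

The three measures of dependence are
$$\Delta_1=\frac1p\|\Omega_0-I\|_F^2,\qquad \Delta_2=\frac1p\|\Omega_\tau\|_F^2,\qquad \Delta_3=\sum_{h\ne0}(\operatorname{tr}\Omega_h)^2=\frac1{2\pi}\int_0^{2\pi}(\operatorname{tr}\mathbf f-1)^2\,d\omega .$$
Each is at most $M$. We also use the constants
$$d=\sqrt{1+8y},\qquad \beta=\frac2{1+d},\qquad \alpha=\sqrt{1-\beta^2},\qquad \gamma=\sqrt{2y(1+\beta)} .$$
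Substituting $y=(d^2-1)/8$ gives $b=(d-1)(d+3)^3/64$, $\gamma^2=(d-1)(d+3)/4$ and $y\alpha=(d-1)\gamma/4$. Hence
$$\sqrt b=y\alpha+\gamma. \tag{2.2}$$

### 2.2. Limiting spectral distribution

**Theorem 2.1.** *Under Assumptions (A)–(C), the following are equivalent.*

1. $\Delta_1+\Delta_2+\Delta_3\to0$.
2. *Almost surely, $F^{R_\tau^*}$ converges weakly to $F$.*
3. *For every $\kappa>0$, the proportion of eigenvalues of $R_\tau^*$ above $b+\kappa$ tends to zero in probability.*

*Remark.* Statement 3 holds whenever $\lambda_{\max}(R_\tau^*)\to b$. Throughout our class, therefore, the conclusion of Long, Li and Lin about the largest eigenvalue implies their conclusion about the LSD.

### 2.3. Limiting behaviour of the largest eigenvalue

Define $b_n\ge b$ by
$$\sqrt{b_n}=\sqrt b+\frac{\gamma}{12M}\,\Delta_1+\alpha\,\Delta_2+y\alpha\,\Delta_3. \tag{2.3}$$

**Theorem 2.2.** *For every $\kappa>0$ there is $c=c(\kappa,y,M,\tau)>0$ with the following property. Under Assumptions (A)–(C), almost surely for all large $n$, at least $cp$ eigenvalues of $R_\tau^*$ exceed $b_n-\kappa$. In particular,*
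$$\liminf_{n\to\infty}\lambda_{\max}(R_\tau^*)\ge b\qquad a.s.$$

The constant $b$ is optimal, since white noise attains it. We do not claim that the coefficients of the $\Delta_i$ are optimal. For Gaussian errors, the same three deviations, measured in uniform norms, give an upper bound. Let
$$\Delta_\infty=\|\Omega_0-I\|+\|\Omega_\tau\|+\operatorname*{ess\,sup}_\omega|\operatorname{tr}\mathbf f(\omega)-1| .$$

**Theorem 2.3.** *Suppose that Assumptions (A)–(C) hold and the errors are Gaussian. There is a constant $C_y$, depending only on $y$, such that almost surely*
$$\sqrt{\lambda_{\max}(R_\tau^*)}\le\sqrt b+C_y\Delta_\infty+o(1).$$
*In particular, $\lambda_{\max}(R_\tau^*)\to b$ almost surely if $\Delta_\infty\to0$.*

*Remark.* Theorems 2.1 and 2.2 also hold for the matrix computed from the observations $y_t$, provided
$$\frac1{np}\sum_{t=1}^n|Bf_t|^2\to0\qquad a.s. \tag{2.4}$$
This includes the usual spiked regime. Suppose that we estimate the number of factors by counting eigenvalues above a fixed threshold. Any threshold below $b$ produces a count of order $p$, whatever the errors. If $\liminf(\Delta_1+\Delta_2+\Delta_3)>0$, the same happens for thresholds slightly above $b$.

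### 2.4. Comparison with white noise

Take $\tau=1$, independent standard normal variables $w_{t,j}$, and a fixed lag $h\ge2$.

*Dependence at a remote lag is visible.* Let $\epsilon_{t,j}=(w_{t,j}+w_{t-h,j})/\sqrt2$. Then $(\epsilon_t,\epsilon_{t+1})$ has exactly the same distribution as for white noise. Yet $\Delta_3=1/2$. However large $h$ is, a positive proportion of the singular values of $R_1$ exceeds any level below $\sqrt b+y\alpha/2$.

*Strong dependence can be invisible.* Let $\epsilon_{t,j}=(w_{t,j}+(-1)^jw_{t-h,j})/\sqrt2$. Every coordinate has auto-correlation $\pm1/2$ at lag $h$, but $\Delta_\infty=O(1/p)$. The LSD is $F$, and the largest eigenvalue tends to $b$.

*Stationarity alone is not enough.* Let $y<1/2$, and let $\omega_1,\dots,\omega_p$ be the $p$ multiples of $2\pi/n$ closest to $\pi/2$. The process $\epsilon_{t,j}=w_{0,j}\cos(\omega_jt)+w_{1,j}\sin(\omega_jt)$ is stationary and Gaussian, but has no spectral density. Orthogonality of the Fourier vectors gives $R_1=\operatorname{diag}(\cos\omega_j)$. Hence
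$$\lambda_{\max}(R_1^*)\to\sin^2(\pi y)<4y\le\frac{y(d+3)^3}{8(d+1)}=b .$$

## 3. Proofs

We first reduce to Gaussian data without centering or normalization. We then derive an equation for every subsequential limit and bound the edge of its solution. Constants $C$ do not depend on $n$.

### 3.1. Substitution principle

Let $X=n^{-1/2}(\epsilon_1,\dots,\epsilon_n)$. Let $\hat X$ be obtained by centering each row of $X$ and scaling it to unit length, with zero rows left unchanged. Let $\Pi$ be the $n\times n$ cyclic shift with $\Pi_{t,t+\tau}=1$. Then $R_\tau=\hat X\Pi\hat X^\top$. Put
$$J=\begin{pmatrix}0&\Pi\\ \Pi^\top&0\end{pmatrix},\qquad \mathbb X=I_2\otimes X,\qquad H(X)=\mathbb XJ\mathbb X^\top .$$
We have $J^2=I$, and the eigenvalues of $H(\hat X)$ are plus and minus the singular values of $R_\tau$.

Write $X=\sum_aw_aE_a$, where $a$ indexes the scalar innovations and the $E_a$ are deterministic. By (C), every $p\times n$ matrix $V$ satisfies
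$$\sum_a|\operatorname{Tr}V^\top E_a|^2\le\frac Mn\|V\|_F^2. \tag{3.1}$$
In particular $\|E_a\|_F^2\le M/n$. Also $\sum_a\|E_a\|_F^2=p$.

Let $X^g$ be the centered Gaussian matrix with the same covariance as $X$, and let $\nu_n$ be the expected ESD of $H(X^g)$. These measures are symmetric. They are tight, since $\int|x|\,d\nu_n\le p^{-1}E\|X^g\|_F^2=1$.

**Lemma 3.1.** *Almost surely, the bounded Lipschitz distance between the ESD of $H(\hat X)$ and $\nu_n$ tends to zero. Under (2.4), this remains true when $\hat X$ is computed from the $y_t$.*

*Proof. Step 1: smooth statistics.* Call a $C^3$ function $\Psi$ on $p\times n$ matrices regular if its directional derivatives satisfy, everywhere,
$$|\partial_V\Psi|\le Cp^{-1/2}\|V\|_F,\qquad |\partial_V^j\Psi|\le Cp^{-1}\|V\|_F^j\quad(j=2,3).$$
Replace the $w_a$ one at a time by standard normal variables, as in Lindeberg's method (see Chatterjee, 2006). This gives
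$$|E\Psi(X)-E\Psi(X^g)|\le Cp^{-1}\sum_a\|E_a\|_F^3\le Cn^{-1/2}.$$
Infinitely many replacements are allowed because $\Psi$ is Lipschitz and the series converge in $L^2$.

Put $X^{(a)}=X-w_aE_a$. Taylor's formula gives
$$|\Psi(X)-\Psi(X^{(a)})|\le|w_a|\,|\partial_{E_a}\Psi(X^{(a)})|+Cp^{-1}w_a^2\|E_a\|_F^2,$$
$$|\partial_{E_a}\Psi(X^{(a)})-\partial_{E_a}\Psi(X)|\le Cp^{-1}|w_a|\,\|E_a\|_F^2 .$$
Since $w_a$ is independent of $X^{(a)}$, the Efron–Stein inequality and (3.1) yield
$$\operatorname{Var}\Psi(X)\le C\sum_aE|\partial_{E_a}\Psi(X)|^2+Cp^{-2}\sum_a\|E_a\|_F^4\le Cn^{-2}.$$
By the Borel–Cantelli lemma,
$$\Psi(X)-E\Psi(X^g)\to0\qquad a.s. \tag{3.2}$$

*Step 2: centering and normalization.* Let $\mathcal P$ be an orthogonal projection on the space of $p\times n$ matrices. Then $\|\mathcal PX\|_F^2$ is a nonnegative quadratic form in the $w_a$, whose matrix has norm at most $M/n$. Hence
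$$\operatorname{Var}\|\mathcal PX\|_F^2\le Cn^{-1}E\|\mathcal PX\|_F^2 .$$
Apply this to $X$, to its rows $x_j$, and to $\bar X=X\mathbf 1\mathbf 1^\top/n$, for which $E\|\bar X\|_F^2\le Mp/n$. We obtain $E(|x_j|^2-1)^2\le C/n$ and, almost surely,
$$p^{-1}\|X\|_F^2\to1,\qquad p^{-1}\|\bar X\|_F^2\to0 .$$

Choose a smooth $\chi$, compactly supported in $(0,\infty)$, with $\chi(1)=1$ and $0\le\chi(u)\le\sqrt u$. The function $\Psi(X)=p^{-1}\sum_j\chi(|x_j|^2)$ is regular, and its mean tends to $1$. By Step 1,
$$\frac1p\sum_j(1-|x_j|)^2\le1+\frac1p\|X\|_F^2-2\Psi(X)\to0\qquad a.s.$$
Now use $\big|v/|v|-x\big|\le\big|1-|x|\big|+2|v-x|$, with $x=x_j$ and $v$ the $j$th centered row. It follows that $p^{-1}\|\hat X-X\|_F^2\to0$ almost surely. Under (2.4), adding the factors changes the centered matrix by $o(\sqrt p)$ in Frobenius norm, so the same conclusion holds.

*Step 3: resolvents.* Fix $z$ with $\operatorname{Im}z>0$. For $\delta\ge0$ let
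$$L_\delta=\begin{pmatrix}z&\mathbb X\\ \mathbb X^\top&J+\mathrm i\delta\end{pmatrix},\qquad Q_\delta=\big(z-\mathbb X(J+\mathrm i\delta)^{-1}\mathbb X^\top\big)^{-1},\qquad\Psi_\delta(X)=\operatorname{tr}Q_\delta .$$
Here $Q_\delta$ is the upper left block of $L_\delta^{-1}$, and $\|Q_\delta\|\le1/\operatorname{Im}z$.

For $\delta>0$ we have $\|L_\delta^{-1}\|\le1/\min(\delta,\operatorname{Im}z)$. As $L_\delta$ is affine in $X$, differentiating its inverse shows that $\Psi_\delta$ is regular. By (3.2) and Step 2, $\Psi_\delta(\hat X)-E\Psi_\delta(X^g)\to0$ almost surely. The resolvent identity gives
$$|\Psi_\delta(X)-\Psi_0(X)|\le\delta\,(\operatorname{Im}z)^{-2}p^{-1}\|X\|_F^2 ,$$
so the convergence also holds for $\delta=0$. Apply this on a countable dense set of $z$ and use the tightness of $(\nu_n)$. ∎

### 3.2. The limiting equation

In this subsection $X=X^g$. For unit vectors $u,v$, the variance of $u^\top Xv$ is at most $M/n$. A net argument therefore gives constants $C_0,c_0>0$ such that
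$$P(\|X\|>C_0+t)\le e^{-c_0nt^2},\qquad t\ge0. \tag{3.3}$$

Define completely positive maps
$$\eta(V)=E\,XVX^\top=\frac1n\sum_{t,s}V_{ts}\Omega_{s-t},\qquad \xi(A)=\frac np\,E\,X^\top AX=\big(\operatorname{tr}A\Omega_{s-t}^\top\big)_{t,s}.$$
They act blockwise on $2\times2$ block matrices. They satisfy $\|\eta(I)\|\le M$, $\|\xi(I)\|\le M$ and
$$\operatorname{tr}A\,\eta(V)=\operatorname{tr}\xi(A)\,V. \tag{3.4}$$

**Lemma 3.2.** *Fix $z$ with $\operatorname{Im}z>0$. Put $Q=(z-H(X))^{-1}$, $G_n=EQ$ and $K_n=J+E\,J\mathbb X^\top Q\mathbb XJ$. Then*
$$\|(z-\eta(K_n))G_n-I\|_F+\big\|\big(J-\tfrac pn\xi(G_n)\big)K_n-I\big\|_F\to0 .$$

*Proof.* We use the integration by parts method of Haagerup and Thorbjørnsen (2005). Write $L_0=\operatorname{diag}(z,J)+W$, and set $\mathcal S(A)=E\,WAW$ for deterministic $A$. We have
$$\mathcal G:=L_0^{-1}=\begin{pmatrix}Q&-Q\mathbb XJ\\-J\mathbb X^\top Q&J+J\mathbb X^\top Q\mathbb XJ\end{pmatrix}.$$
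By (3.3), $E\|\mathcal G\|^4\le C$. The symmetry $X\mapsto-X$ gives $E\mathcal G=\operatorname{diag}(G_n,K_n)$. Gaussian integration by parts gives $E\,W\mathcal G=-E\,\mathcal S(\mathcal G)\mathcal G$, so
$$\big(\operatorname{diag}(z,J)-\mathcal S(E\mathcal G)\big)E\mathcal G-I=E\,\mathcal S(\mathcal G-E\mathcal G)\,\mathcal G .$$
The diagonal blocks on the left are the two matrices in the lemma.

The covariance matrix $\Gamma$ of the entries of $W$ has norm at most $4M/n$ and trace $4p$. Write $\mathcal S(A)_{uv}=\operatorname{Tr}T_{uv}A$. Then $\sum_{u,v}\|T_{uv}\|_F^2=\|\Gamma\|_F^2\le C$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}(\operatorname{Tr}T_{uv}\mathcal G)\le\frac{4M}nE\|\mathcal GT_{uv}\mathcal G\|_F^2\le\frac Cn\|T_{uv}\|_F^2 .$$
Thus $E\|\mathcal S(\mathcal G-E\mathcal G)\|_F^2\le C/n$, and the Cauchy–Schwarz inequality finishes the proof. ∎

Now take any subsequence along which $\nu_n\to\nu$ and $\Delta_i\to\bar\Delta_i$ for $i=1,2,3$. Write $\bar b$ for the limit of $b_n$. We pass to the limit in three steps.

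*The algebras.* Fix a free ultrafilter $\mathcal U$ on the subsequence. Let $\mathcal A$ be the algebra of norm-bounded sequences of complex $p\times p$ matrices, modulo those with $\lim_{\mathcal U}\operatorname{tr}A_n^*A_n=0$. This is a C\*-algebra with a faithful tracial state, which we again denote by $\operatorname{tr}$. Define $\mathcal B$ in the same way from $n\times n$ matrices. Sequences and their classes are denoted by the same symbols.

The Schwarz inequality for completely positive maps and (3.4) give $\operatorname{tr}\eta(V)^*\eta(V)\le M^2\operatorname{tr}V^*V$, and likewise for $\xi$. So $\eta$ and $\xi$ induce completely positive maps between $\mathcal B$ and $\mathcal A$, and (3.4) still holds. In $\mathcal A$ we have $\eta(1)=\Omega_0$ and $\eta(\Pi)=\Omega_\tau$. The second identity holds because, at finite $n$, $\eta(\Pi)=(1-\tau/n)\Omega_\tau+(\tau/n)\Omega_{\tau-n}$.

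*Commutativity.* Let $\mathcal C\subset\mathcal B$ be the commutative C\*-algebra of classes of bounded sequences of circulant matrices. We claim that $\xi(\mathcal A)\subset\mathcal C$.

The matrix $\xi(A)$ is Toeplitz, with entries $a_h$ satisfying $|a_h|^2\le\|A\|^2p^{-1}\|\Omega_h\|_F^2$. Consider the circulant matrix with entries $a_h$, $-n/2<h\le n/2$. It differs from $\xi(A)$ only on diagonals with $|h|\ge n/2$, and the squared Frobenius distance is at most $4n\|A\|^2\vartheta_n$. The average of the cyclic conjugates of $\xi(A)$ is its orthogonal projection onto the circulants. This average is at least as close, and has norm at most $\|\xi(A)\|$. The claim follows.

We identify $\mathcal C$ with the continuous functions on a compact space. The trace becomes integration against a probability measure, written $\int$. The shift $\Pi$ becomes a function $e$ with $|e|=1$.

*The equation.* For $g\in C_0(\mathbb R)$, let $\Phi(g)\in M_2(\mathcal A)$ and $\Phi'(g)\in M_2(\mathcal B)$ be the classes of
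$$E\,g(H(X))\qquad\text{and}\qquad E\,J\mathbb X^\top g(H(X))\mathbb XJ .$$
Both maps are bounded and positive, and $\operatorname{tr}\Phi(g)=\int g\,d\nu$. Put $g_z(x)=(z-x)^{-1}$, $G=\Phi(g_z)$ and $K=J+\Phi'(g_z)$. For $\operatorname{Im}z>0$, Lemma 3.2 gives
$$(z-\eta(K))\,G=1,\qquad (J-y\,\xi(G))\,K=1. \tag{3.5}$$

For $g\ge0$, (3.3) and the Cauchy–Schwarz inequality give $\operatorname{tr}\Phi'(g)\le C(\int g^2d\nu)^{1/2}$. Since the traces are faithful, $\Phi(g)$ and $\Phi'(g)$ depend only on the restriction of $g$ to $\operatorname{supp}\nu$.

Suppose that $\operatorname{supp}\nu\subset[-z_0,z_0]$. Then $\Phi$ and $\Phi'$ define positive maps on $C(\operatorname{supp}\nu)$. Moreover $\Phi(1)=1$, because $1-\Phi(1)$ is positive and has trace zero. By continuity, (3.5) holds for real $z>z_0$, and there
$$G\ge(z+z_0)^{-1},\qquad U:=K-J\ge0. \tag{3.6}$$

### 3.3. A lower bound for the edge

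**Proposition 3.3.** *For every subsequential limit as above, $\sup\operatorname{supp}\nu\ge\sqrt{\bar b}$.*

*Proof.* We may assume that $z_0=\sup\operatorname{supp}\nu$ is finite. Fix $z>z_0$. We show that $z\ge\sqrt{\bar b}$.

*Step 1: three functions.* Put
$$\varphi=\xi(1),\qquad r_0=\xi(\Omega_0),\qquad r=\xi(\Omega_\tau).$$
Positivity of $\xi(\eta(1+J))$ and the bound $\Omega_0\le M$ give $|r|\le r_0\le M\varphi$. By (3.4) and (C),
$$\int\varphi=1,\qquad\int\varphi^2=1+\bar\Delta_3,\qquad\int r_0=1+\bar\Delta_1,\qquad\int\bar er=\bar\Delta_2. \tag{3.7}$$
For the second identity, note that at finite $n$, $\operatorname{tr}\xi(I)^2=\sum_h(1-|h|/n)_+(\operatorname{tr}\Omega_h)^2$.

We also need
$$\int_{\{r_0>0\}}\frac{|r|^2}{r_0}\le\bar\Delta_2. \tag{3.8}$$
The map $\Lambda=\xi\circ\eta$ on $\mathcal C$ is positive and symmetric, and $\Lambda1=r_0$. For $u\in\mathcal C$, evaluate $\Lambda(|u-u(x)|^2)\ge0$ at the point $x$ and integrate over $x$. This gives
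$$\operatorname{tr}\eta(u)^*\eta(u)=\int\bar u\,\Lambda u\le\int|u|^2r_0 .$$
Take $u=r/(r_0+\delta)$ and let $I_\delta=\int|r|^2/(r_0+\delta)$. Then $I_\delta=\operatorname{tr}\Omega_\tau\eta(u)^*\le(\bar\Delta_2I_\delta)^{1/2}$. Letting $\delta\downarrow0$ proves (3.8).

*Step 2: the test operator.* Put
$$\sigma=1+\alpha J,\qquad\rho=\eta(\sigma)=\begin{pmatrix}\Omega_0&\alpha\Omega_\tau\\ \alpha\Omega_\tau^*&\Omega_0\end{pmatrix},\qquad N=\xi(\rho)=\begin{pmatrix}r_0&\alpha r\\ \alpha\bar r&r_0\end{pmatrix}.$$
All three are positive, and $\operatorname{tr}\rho=1$.

Let $A\in M_2(\mathcal A)$ be positive and invertible. Apply $\xi$ to $\left(\begin{smallmatrix}A^{-1}&1\\1&A\end{smallmatrix}\right)\ge0$ and take a Schur complement. This gives a form of Choi's (1974) inequality:
$$\xi(A^{-1})\ge\varphi^2\,\xi(A)^{-1}\qquad\text{on }S:=\{\varphi>0\}. \tag{3.9}$$
With $A=\rho+\delta$ we obtain
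$$1\ge\operatorname{tr}\rho(\rho+\delta)^{-1}=\int\operatorname{tr}\sigma\,\xi\big((\rho+\delta)^{-1}\big)\ge\int_S\varphi^2\operatorname{tr}\sigma(N+\delta\varphi)^{-1}.$$
The same argument works with $\alpha$ replaced by $0$. As $\delta\downarrow0$, that case shows that $r_0>0$ almost everywhere on $S$. There define
$$v=\alpha^2\,\frac{\operatorname{Re}(\bar er)}{r_0},\qquad D=\sqrt{1-\alpha^2|r|^2/r_0^2}.$$
Then $|v|<1$ and $0<D\le1$. By monotone convergence, the two cases give
$$\int_S\frac{\varphi^2}{r_0}\le1,\qquad\int_S\frac{\varphi^2}{r_0}\,\frac{1-v}{D^2}\le1. \tag{3.10}$$

*Step 3: testing the equation.* Let $Y=y\,\xi(G)$. By (3.5) and self-adjointness, $K=(J-Y)^{-1}$, so $K$ and $U$ belong to $M_2(\mathcal C)$. On $S$, the matrix $Y$ is positive definite by (3.6). Hence $U=KYJ$ is invertible there, and
$$Y^{-1}=J+JU^{-1}J .$$

The first equation in (3.5) reads $z=G^{-1}+\eta(J)+\eta(U)$. Multiply it by $\rho$, take the trace and use (3.4):
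$$z=\int\operatorname{tr}\sigma\,\xi(G^{-1})+\alpha\bar\Delta_2+\int\operatorname{tr}NU .$$
By (3.9), $\xi(G^{-1})\ge y\varphi^2Y^{-1}$ on $S$. Since $J\sigma J=\sigma$ and $\operatorname{tr}\sigma J=\alpha$, we get
$$z\ge y\alpha(1+\bar\Delta_3)+\alpha\bar\Delta_2+\int_S\big(y\varphi^2\operatorname{tr}\sigma U^{-1}+\operatorname{tr}NU\big).$$

We now eliminate $U$, as in the variational formula for fidelity (Alberti, 1983). Let $\|\cdot\|_1$ be the trace norm. Apply $\|A_1A_2\|_1\le\frac12(\|A_1\|_F^2+\|A_2\|_F^2)$ with $A_1=\sqrt y\,\varphi\,\sigma^{1/2}U^{-1/2}$ and $A_2=U^{1/2}N^{1/2}$. The last integrand is then at least $\sqrt y\,\varphi\,\|\sigma^{1/2}N^{1/2}\|_1$. As the matrices are $2\times2$,
$$\|\sigma^{1/2}N^{1/2}\|_1^2=\operatorname{Tr}\sigma N+2\sqrt{\det\sigma\det N}=2r_0(1+v+\beta D).$$
Define
$$\zeta=\frac{r_0(1+v+\beta D)}{(1+\beta)\varphi},\qquad\langle u\rangle=\int_Su\,\varphi .$$
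Then $\langle\cdot\rangle$ is an average with respect to a probability measure, and we have shown that
$$z\ge y\alpha(1+\bar\Delta_3)+\alpha\bar\Delta_2+\gamma\,\big\langle\sqrt{\varphi\zeta}\big\rangle. \tag{3.11}$$

*Step 4: properties of $\zeta$.* We claim that
$$0<\zeta\le2M,\qquad\langle\zeta^{-1}\rangle\le1,\qquad\langle\zeta\rangle\ge1+\bar\Delta_1. \tag{3.12}$$
The first statement follows from $r_0\le M\varphi$.

For the second, note that $v^2\le\alpha^2(1-D^2)$, so $1-v^2\ge\beta^2+\alpha^2D^2$. Expanding the product and using this bound gives
$$(1+v+\beta D)\Big(\beta+\frac{1-v}{D^2}\Big)-(1+\beta)^2\ \ge\ \beta(1-v)\Big(\frac1D-1\Big)+\beta^2\Big(D+\frac1{D^2}-2\Big)\ \ge\ 0 .$$
Therefore
$$\frac\varphi\zeta\le\frac1{1+\beta}\,\frac{\varphi^2}{r_0}\Big(\beta+\frac{1-v}{D^2}\Big).$$
By (3.10), the integral of the right side over $S$ is at most $1$.

For the third, use $D\ge D^2$, (3.7) and (3.8):
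$$\langle\zeta\rangle\ge\int r_0+\frac{\alpha^2}{1+\beta}\Big(\bar\Delta_2-\beta\int_S\frac{|r|^2}{r_0}\Big)\ge1+\bar\Delta_1 .$$

*Step 5: conclusion.* Put $a=\zeta^{1/3}$. Since $a^2+a+1\le6M$,
$$a-1-\frac{1-\zeta^{-1}}3=\frac{(a-1)^2(3a^2+2a+1)}{3a^3}\ge\frac{(\zeta-1)^2}{3\zeta(a^2+a+1)}\ge\frac{\zeta+\zeta^{-1}-2}{18M}.$$
Averaging and using (3.12), we find
$$\langle a\rangle-1\ge\Big(\frac13-\frac1{18M}\Big)\big(1-\langle\zeta^{-1}\rangle\big)+\frac{\langle\zeta\rangle-1}{18M}\ge\frac{\bar\Delta_1}{18M}.$$
The arithmetic–geometric mean inequality gives $2\sqrt{\varphi\zeta}+\varphi^{-1}\ge3a$. Also $\langle\varphi^{-1}\rangle=\int_S1\le1$. Hence
$$\big\langle\sqrt{\varphi\zeta}\big\rangle\ge1+\frac{\bar\Delta_1}{12M}.$$
Insert this in (3.11). By (2.2) and (2.3), $z\ge\sqrt{\bar b}$. ∎

### 3.4. Proof of Theorem 2.1

Statement 2 implies statement 3 because $F$ is supported in $[0,b]$.

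Suppose that statement 1 fails. Then some subsequential limit has $\bar b>b$. By Proposition 3.3, $\nu((\sqrt{b+\kappa},\infty))>0$ for some $\kappa>0$. By Lemma 3.1, statement 3 fails.

Finally, suppose that statement 1 holds, and take any subsequential limit $\nu$. Faithfulness of the traces and (3.7) give
$$\eta(1)=1,\qquad\eta(J)=0,\qquad\xi(1)=1 .$$
In particular, $\eta$ and $\xi$ are contractions. Let $z=\mathrm it$ with $t$ large, and consider the map
$$A\mapsto\Big(z-\eta\big((J-y\,\xi(A))^{-1}\big)\Big)^{-1}.$$
It sends the ball $\|A\|\le1/(2y)$ into itself, with Lipschitz constant at most $4y/(t-2)^2<1$. By (3.5) and $\|G\|\le1/t$, its unique fixed point in the ball is $G$.

For a scalar $g$ we have $(J-yg)^{-1}=(J+yg)/(1-y^2g^2)$, so the map preserves scalars. Hence $G$ is the scalar $g=\int(z-x)^{-1}d\nu(x)$, and $g$ is the unique solution in the ball of
$$z=\frac1g+\frac{yg}{1-y^2g^2}.$$
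With $g=-z\,m(z^2)$, this is equation (2.1) at the point $z^2$. Thus $\nu$ does not depend on the model or the subsequence. It equals the limit for Gaussian white noise, whose image under $x\mapsto x^2$ is $F$. Lemma 3.1 now gives statement 2. ∎

### 3.5. Proof of Theorem 2.2

Fix $0<\kappa<\sqrt b$. We claim that there is $c=c(\kappa,y,M,\tau)>0$ such that, in every model,
$$\nu_n\big((\sqrt{b_n}-\kappa/2,\infty)\big)\ge c\qquad\text{for all large }n. \tag{3.13}$$
Suppose not. For each $i$, we can then choose a model and an index $n_i>n_{i-1}$ at which this mass, $|p/n_i-y|$ and $\vartheta_{n_i}$ are all less than $1/i$. The chosen Gaussian models satisfy (B) and (C) along $(n_i)$, which is all that Sections 3.2 and 3.3 require. Any subsequential limit then satisfies $\nu((\sqrt{\bar b}-\kappa/4,\infty))=0$. This contradicts Proposition 3.3 and proves (3.13).

Apply Lemma 3.1 to the piecewise linear function that is $0$ below $\sqrt{b_n}-\kappa$ and $1$ above $\sqrt{b_n}-\kappa/2$. Almost surely for all large $n$, at least $cp$ singular values of $R_\tau$ exceed $\sqrt{b_n}-\kappa$. Since $\kappa$ is arbitrary and $b_n$ is bounded in terms of $y$ and $M$, the theorem follows. ∎

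### 3.6. Proof of Theorem 2.3

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), in the following form. Let $L=T_0+\sum_ag_aT_a$ be a finite sum, with self-adjoint $n'\times n'$ coefficients and independent standard normal $g_a$. Let $L_{\rm free}=T_0\otimes1+\sum_aT_a\otimes s_a$, where $(s_a)$ is a free semicircular family. Write $v_L^2$ for the norm of the covariance matrix of the entries of $L$, and $\sigma_L^2=\|\sum_aT_a^2\|$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $L$ is within
$$C\big\{(v_L\sigma_L)^{1/2}(\log n')^{3/4}+v_Lt\big\} \tag{3.14}$$
of the spectrum of $L_{\rm free}$, where $C$ is universal.

Let $P=I-\mathbf 1\mathbf 1^\top/n$, and write $I_2\otimes XP=\sum_ag_aF_a$ as a finite sum. Following Lehner (1999), realize $s_a=l_a+l_a^*$ with creation operators satisfying $l_a^*l_{a'}=\delta_{aa'}$. Put
$$Z_1=\sum_aF_a\otimes l_a^*,\qquad Z_2=\sum_aF_a\otimes l_a,\qquad H_{\rm free}=(Z_1+Z_2)J(Z_1+Z_2)^* .$$

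Let $s=\sqrt{(d-1)/(d+3)}$ and $V=s^{-1}-J>0$. Expanding $ZZ^*\ge0$ for $Z=Z_1JV^{-1/2}-Z_2V^{1/2}$ gives
$$H_{\rm free}\le Z_1\,\frac{J+s}{1-s^2}\,Z_1^*+\frac1sZ_2Z_2^* .$$
We have $P\Pi P=\Pi-\mathbf 1\mathbf 1^\top/n$ and $\|\eta(\mathbf 1\mathbf 1^\top/n)\|\le M/n$. Also $\xi(I)$ is Toeplitz with symbol $\operatorname{tr}\mathbf f$. Therefore
$$Z_1(J+s)Z_1^*=\begin{pmatrix}s\Omega_0&\Omega_\tau\\ \Omega_\tau^\top&s\Omega_0\end{pmatrix}\otimes1+O(1/n),\qquad\|Z_2\|^2\le\frac pn\operatorname*{ess\,sup}_\omega\operatorname{tr}\mathbf f(\omega),$$
and $\|Z_1\|^2\le M$. Substitution shows that $s/(1-s^2)+y/s=\sqrt b$. Hence
$$H_{\rm free}\le z_n+o(1),\qquad z_n:=\sqrt b+C_y\Delta_\infty .$$

Fix $\kappa>0$, and for real $z$ let
$$L(z)=\begin{pmatrix}z&I_2\otimes XP\\ I_2\otimes PX^\top&J\end{pmatrix}.$$
By block inversion, $\|L_{\rm free}(z)^{-1}\|\le C_\kappa$ for all $z\ge z_n+\kappa$ and all large $n$. Here $v_L^2\le4M/n$ and $\sigma_L\le C$, so (3.14) tends to zero when $t=\log n$.

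Apply the cited theorem at the points of a grid of mesh $1/(4C_\kappa)$ in $[z_n+\kappa,(C_0+1)^2]$. The grid has a bounded number of points, and $L(z)$ is $1$-Lipschitz in $z$. Almost surely for all large $n$, therefore, $L(z)$ is invertible throughout this interval, so $H(XP)$ has no eigenvalue in it. By (3.3), eventually it has none above $(C_0+1)^2$ either. Thus
$$\|XP\Pi PX^\top\|\le z_n+\kappa\qquad\text{for all large }n,\ a.s.$$

Finally, each row length $|x_jP|$ is a $\sqrt{M/n}$-Lipschitz function of standard normal variables, and $E|x_jP|^2=1+O(1/n)$. Gaussian concentration gives $\max_j\big||x_jP|-1\big|\to0$ almost surely. So normalizing the rows changes the norm by a factor $1+o(1)$. Letting $\kappa\downarrow0$ proves the upper bound. The last assertion follows from Theorem 2.2. ∎
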